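# Testing a Closedness-Type Regularity Condition on Small Subspaces in Evenly Convex Optimization. A Large Cardinal Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the perturbation space of a convex problem is metrizable, strong duality can be tested on its separable subspaces. We ask how large the subspaces must be in order to test Fajardo's closedness-type regularity condition for evenly convex problems. For an uncountable cardinal $\kappa$, we prove that the subspaces of density less than $\kappa$ suffice, for all such problems with metrizable perturbation space, if and only if $\kappa$ has a large cardinal property which we call charge compactness. This property is already necessary for lower semicontinuous Fenchel problems in Banach spaces whose feasible set is a line. Strongly compact cardinals have it, whereas no cardinal has it in the constructible universe. The same property governs the number of points needed to generate evenly convex hulls in metrizable spaces. In reflexive Banach spaces, separable subspaces suffice for lower semicontinuous perturbation functions, but for evenly convex ones they do not suffice even in Hilbert spaces.

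*Keywords:* Evenly convex function, generalized convex conjugation, Fenchel dual problem, separable reduction, strongly compact cardinal

*2020 Mathematics Subject Classification:* 52A07, 90C46, 46B26, 03E55

## 1. Introduction

Let $X$ and $\Theta$ be real separated locally convex spaces, and let $\Phi : X\times\Theta\to\overline{\mathbb R}$ be a convex perturbation function for the problem

$$(GP)\qquad \operatorname{Inf}\ \Phi(x,0)\quad\text{s.t. } x\in X.$$

The classical duality theory for $(GP)$ is mostly concerned with lower semicontinuous (lsc) functions; see [3]. A wider class comes from Fenchel's evenly convex (e-convex) sets, which are the intersections of families of open halfspaces [11]. Functions with e-convex epigraph were studied in [18], and a conjugation scheme adapted to them was found in [17]. With this scheme, Fajardo [7] obtained two conditions for strong duality: an interior point condition (C4) and a closedness-type condition (C5). Later developments can be found in [8] and [9].

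The treatment of (C4) in [7] rests on the chain

$$\text{closed and convex}\Longrightarrow\text{e-convex}\Longrightarrow\text{cs-closed}\Longrightarrow\text{ideally convex}.\tag{1}$$

In a metrizable space, three of these four properties are defined by sequences, so they can be checked on separable subspaces. The same is true of strong duality: it holds as soon as it holds for each restriction of the perturbation variable to a separable closed subspace. This suggests the question of the present paper. *On how large subspaces does one have to check e-convexity and condition (C5)? Is there a bound on their density which does not depend on the problem?*

We show that the existence of such a bound is a large cardinal axiom. Our main result, Theorem 4.3, is proved in ZFC. It states that, for an uncountable cardinal $\kappa$, the subspaces of density less than $\kappa$ decide (C5) for all e-convex problems with metrizable $\Theta$ if and only if $\kappa$ is *charge compact* (Definition 2.3). Necessity is obtained from lsc perturbations, satisfying (C4), of the problem of minimizing $1/x$ on $]0,+\infty[$. Consequently, there is a bound if a strongly compact cardinal exists, and there is none under the axiom of constructibility. Under the continuum hypothesis, there is a bound exactly when an $\omega_1$-strongly compact cardinal exists.

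The closest earlier work is the following. Klee [14] constructed strictly positive functionals on closed pointed cones in separable normed spaces. Daniilidis and Martínez-Legaz [6] characterized e-convexity by tangent cones in separable Banach spaces, and noted that their characterization needs separability. Sections of e-convex sets were studied in [15], and separable reduction of subdifferentiability in [5]. On the set-theoretic side, Bagaria and Magidor [1], [2] characterized $\omega_1$-strongly compact cardinals by compactness properties of abelian groups and topological spaces. Farah and Veličković [10] and Magidor and Plebanek [16] considered whether the existence of a strictly positive measure on a Boolean algebra is decided by its small subalgebras. The averaging over small subsets in Lemma 3.1 is a standard device of that area. We know of no earlier equivalence between a large cardinal axiom and a property of e-convex sets or of a regularity condition.

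Section 2 collects the tools from conjugation theory and set theory. Section 3 deals with e-convex hulls, and Section 4 with condition (C5). Section 5 shows that lsc and e-convex perturbation functions behave differently in reflexive spaces. Section 6 is devoted to Fenchel duality. It includes an explicit problem for which the closedness-type condition is independent of ZFC, provided that a measurable cardinal is consistent.

## 2. Preliminaries

All spaces are real, separated and locally convex. The *density* of a space is the least cardinality of a dense subset. We write $\operatorname{eco}A$ for the smallest e-convex set containing $A\subset X$, and $\delta_A$ for the indicator function of $A$. For $A\neq\emptyset$,

$$x\notin\operatorname{eco}A\iff \text{there is } x^*\in X^*\text{ with }\langle a-x,x^*\rangle<0\text{ for all }a\in A.\tag{2}$$

By the Hahn–Banach theorem, a subset of a closed subspace is e-convex in that subspace if and only if it is e-convex in $X$. Every lsc convex function is e-convex, and every proper e-convex function has a continuous affine minorant [7, Th. 2.5].

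Put $W:=X^*\times X^*\times\mathbb R$. The coupling function of [17] is $c(x,(x^*,y^*,\alpha)):=\langle x,x^*\rangle$ if $\langle x,y^*\rangle<\alpha$, and $+\infty$ otherwise. The *c-conjugate* of a proper function $f$ is

$$f^c:=\sup_{x\in\operatorname{dom}f}\{c(x,\cdot)-f(x)\}.$$

Thus $(x^*,y^*,\alpha,\beta)\in\operatorname{epi}f^c$ if and only if

$$\langle x,x^*\rangle-\beta\le f(x)\quad\text{and}\quad\langle x,y^*\rangle<\alpha,\qquad\text{for all }x\in\operatorname{dom}f.\tag{3}$$

A subset of $W\times\mathbb R$ is *e′-convex* if it is the epigraph of a supremum of functions of the form $c(x,\cdot)-\beta$.

By an *e-convex perturbation function* we mean a proper e-convex function $\Phi$ on $X\times\Theta$ such that $\Phi(\cdot,0)$ is proper. The two conditions of [7] are:

**(C4)** $X$ and $\Theta$ are Fréchet spaces, and the cone generated by $\Pr_\Theta(\operatorname{dom}\Phi)$ is a closed linear subspace.

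**(C5)** $\Pr_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ is e′-convex.

**Lemma 2.1.** *An e-convex perturbation function $\Phi$ satisfies* (C5) *if and only if it has both of the following properties.*

(E1) *If $\langle x,x^*\rangle-\beta\le\Phi(x,0)$ for all $x\in X$, then there is $u^*\in\Theta^*$ such that $\langle x,x^*\rangle+\langle u,u^*\rangle-\beta\le\Phi(x,u)$ for all $(x,u)$.*

(E2) *If $\langle x,y^*\rangle<\alpha$ for all $x\in\operatorname{dom}\Phi(\cdot,0)$, then there is $v^*\in\Theta^*$ such that $\langle x,y^*\rangle+\langle u,v^*\rangle<\alpha$ for all $(x,u)\in\operatorname{dom}\Phi$.*

*Moreover,* (C4) *implies* (E1).

**Proof.** By [7, Lemma 5.3], the smallest e′-convex set containing the projection in (C5) is $\operatorname{epi}\Phi(\cdot,0)^c$. Hence (C5) means that these two sets coincide. In (3), the pairs $(x^*,\beta)$ and $(y^*,\alpha)$ are constrained independently of each other, and admissible pairs of both kinds exist. This gives the equivalence.

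Assume (C4) and take $(x^*,\beta)$ as in (E1). The function $\Phi(x,u)-\langle x,x^*\rangle+\beta$ also satisfies (C4), and its infimum value function

$$h(u):=\inf_{x\in X}\{\Phi(x,u)-\langle x,x^*\rangle+\beta\}\tag{4}$$

satisfies $0\le h(0)<+\infty$. By [7, Prop. 4.5], $\partial h(0)\ne\emptyset$. Any $u^*\in\partial h(0)$ is as required. □

Property (E1) is classical stable strong duality. Property (E2) is the part of (C5) which is specific to e-convexity.

For a closed subspace $\Theta_0\subset\Theta$, let $\Phi_{\Theta_0}$ be the restriction of $\Phi$ to $X\times\Theta_0$. It is an e-convex perturbation function for the same problem $(GP)$, and it inherits (E1) and (E2) from $\Phi$.

**Definition 2.2.** Let $\kappa$ be an uncountable cardinal. We say that $\Phi$ satisfies $(\mathrm{C5})_\kappa$ if $\Phi_{\Theta_0}$ satisfies (C5) for every closed subspace $\Theta_0\subset\Theta$ of density less than $\kappa$.

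Condition (C5) always implies $(\mathrm{C5})_\kappa$. Our question is about the converse.

A *charge* on a set $I$ is a finitely additive probability $\mu$ defined on all subsets of $I$. Integration identifies charges with the positive linear functionals on $\ell_\infty(I)$ that take the value $1$ at the constant function $\mathbf 1$. We call $\mu$ *strict* if $\int\varphi\,d\mu>0$ whenever $\varphi\in\ell_\infty(I)$ and $\varphi(i)>0$ for all $i\in I$.

Filters are always proper. A charge $\mu$ *extends* a filter $\mathcal F$ if $\mu(F)=1$ for all $F\in\mathcal F$. A filter is *$\kappa$-centered* if every intersection of fewer than $\kappa$ of its members is nonempty. It is *$\kappa$-complete* if every such intersection belongs to the filter. When $\kappa$ is regular, these intersections generate a $\kappa$-complete filter containing any given $\kappa$-centered one.

**Definition 2.3.** An uncountable cardinal $\kappa$ is *charge compact* if every $\kappa$-centered filter, on any set, is extended by a strict charge.

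**Lemma 2.4.** *If a filter $\mathcal F$ on $I$ is extended by a strict charge, then it is extended by a charge whose null sets form a $\sigma$-ideal.*

**Proof.** Let $\mu$ be a strict charge extending $\mathcal F$, and let $\mathcal J$ be the $\sigma$-ideal of countable unions of $\mu$-null sets. If $I$ were the disjoint union of null sets $N_n$, then $\sum_n2^{-n}\mathbf 1_{N_n}$ would have integral zero. Hence $I\notin\mathcal J$.

The supremum $m$ of $\mu$ on $\mathcal J$ is attained at some $N\in\mathcal J$, because $\mathcal J$ is closed under countable unions. We have $m<1$, since otherwise $I\setminus N$ would be null and $I\in\mathcal J$. Put $\nu(E):=\mu(E\setminus N)/(1-m)$. This charge extends $\mathcal F$. If $E\in\mathcal J$, then $\mu(E\cup N)=m$, so $\nu(E)=0$. If $\nu(E)=0$, then $E\subset N\cup(E\setminus N)\in\mathcal J$. □

An ideal $\mathcal J$ is *$\sigma$-saturated* if every disjoint family of sets outside $\mathcal J$ is countable. The null ideal of a charge has this property. We use the following classical results of Ulam [20], Tarski and Solovay [19]; see [12, Chapters 10 and 22].

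**Theorem 2.5.** *Let $\mathcal J$ be a proper $\sigma$-saturated $\sigma$-ideal on a set $I$.*

(i) *If $\mathcal J$ contains all singletons, then there is a weakly inaccessible cardinal $\le|I|$, and there is an inner model with a measurable cardinal.*

(ii) *If there is no weakly inaccessible cardinal $\le2^{\aleph_0}$, then there is $Z\notin\mathcal J$ such that $\{E\subset I\mid Z\setminus E\in\mathcal J\}$ is an ultrafilter.*

Following [1], an uncountable cardinal $\kappa$ is *$\omega_1$-strongly compact* if every $\kappa$-complete filter is contained in a countably complete ultrafilter. Strongly compact cardinals are regular and have this property. Both $\omega_1$-strong compactness and charge compactness pass to larger cardinals.

**Proposition 2.6.** *Let $\kappa$ be an uncountable cardinal.*

(i) *If $\kappa$ is regular and $\omega_1$-strongly compact, then it is charge compact.*

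(ii) *If $\kappa$ is charge compact, then there is a weakly inaccessible cardinal $\le\kappa$, and there is an inner model with a measurable cardinal.*

(iii) *If $\kappa$ is charge compact and there is no weakly inaccessible cardinal $\le 2^{\aleph_0}$, then $\kappa$ is $\omega_1$-strongly compact.*

**Proof.** (i) A $\kappa$-centered filter is contained in a $\kappa$-complete filter, and hence in a countably complete ultrafilter. The associated two-valued charge is countably additive, so it is strict.

(ii) The cofinite filter on $\kappa$ is $\kappa$-centered. Apply Lemma 2.4 and Theorem 2.5(i).

(iii) Given a $\kappa$-complete filter $\mathcal F$, apply Theorem 2.5(ii) to the null ideal provided by Lemma 2.4. The resulting ultrafilter is countably complete and contains $\mathcal F$. □

## 3. E-convex hulls and small subsets

In a metrizable space we fix an increasing sequence of seminorms $\rho_n$ defining the topology. Every continuous linear functional is bounded in absolute value by $n\rho_n$ for some $n$.

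**Lemma 3.1.** *Let $\kappa$ be charge compact, let $\Theta$ be metrizable, and let $(u_t,b_t)\in\Theta\times\mathbb R$ for $t\in T$. If every subsystem of*

$$\{\langle u_t,v^*\rangle<b_t,\ t\in T\}$$

*with fewer than $\kappa$ inequalities has a solution $v^*\in\Theta^*$, then so does the whole system.*

**Proof.** Let $I$ be the set of all subsets of $T$ of cardinality less than $\kappa$. For $i\in I$, choose a solution $v_i^*$ of the subsystem indexed by $i$. The sets $I_s:=\{i\in I\mid s\subset i\}$, with $s\subset T$ finite, generate a filter. It is $\kappa$-centered, because a union of fewer than $\kappa$ finite sets belongs to $I$. Extend it by a charge $\nu$ as in Lemma 2.4.

The sets $E_n:=\{i\in I\mid |\langle\cdot,v_i^*\rangle|\le n\rho_n\}$ cover $I$. Hence one of them, say $E$, is not null. The formula

$$\langle u,v^*\rangle:=\frac1{\nu(E)}\int_E\langle u,v_i^*\rangle\,d\nu(i)$$

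defines an element of $\Theta^*$.

Fix $t\in T$. The function $\varphi(i):=b_t-\langle u_t,v_i^*\rangle$ is bounded on $E$. It is positive on $E\cap I_{\{t\}}$, which differs from $E$ by a null set. Since the null sets form a $\sigma$-ideal, one of the sets $\{i\in E\mid\varphi(i)>1/m\}$, $m\in\mathbb N$, is not null. Therefore $\int_E\varphi\,d\nu>0$, that is, $\langle u_t,v^*\rangle<b_t$. □

**Theorem 3.2.** *For an uncountable cardinal $\kappa$, the following statements are equivalent.*

(i) *$\kappa$ is charge compact.*

(ii) *Every subset $A$ of every metrizable space satisfies*

$$\operatorname{eco}A=\bigcup\{\operatorname{eco}B\mid B\subset A,\ |B|<\kappa\}.\tag{5}$$

(iii) *Formula* (5) *holds in every space $\ell_\infty(I)$.*

**Proof.** The implication (i) ⇒ (ii) follows from (2) and Lemma 3.1, and (ii) ⇒ (iii) is trivial.

Assume (iii), and let $\mathcal F$ be a $\kappa$-centered filter on $I$. Put

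$$C_{\mathcal F}:=\{\varphi\in\ell_\infty(I)\mid\{i\mid\varphi(i)>0\}\in\mathcal F\}.$$

If $B\subset C_{\mathcal F}$ and $|B|<\kappa$, then all members of $B$ are positive at a common point, so $0\notin\operatorname{eco}B$. By (5), $0\notin\operatorname{eco}C_{\mathcal F}$. Thus some $\mu\in\ell_\infty(I)^*$ satisfies $\mu(\varphi)>0$ for all $\varphi\in C_{\mathcal F}$, and we may assume $\mu(\mathbf 1)=1$.

If $\varphi\ge0$ on a member of $\mathcal F$, then $\varphi+\varepsilon\mathbf 1\in C_{\mathcal F}$ for all $\varepsilon>0$, so $\mu(\varphi)\ge0$. Hence $\mu$ is a charge, and the choice $\varphi=-\mathbf 1_{I\setminus F}$ with $F\in\mathcal F$ shows that it extends $\mathcal F$. It is strict because $C_{\mathcal F}$ contains every bounded function that is positive everywhere. □

We can now compare e-convexity with the other three properties in (1).

**Corollary 3.3.** *A charge compact cardinal exists if and only if there is an uncountable cardinal $\kappa$ with the following property: a convex subset of a Banach space is e-convex whenever its intersections with all closed subspaces of density less than $\kappa$ are e-convex.*

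**Proof.** Let $\kappa$ be charge compact, let $A$ have e-convex intersections as stated, and take $x\in\operatorname{eco}A$. Then $x\in\operatorname{eco}B$ for some $B\subset A$ with $|B|<\kappa$. If $Y$ is the closed linear span of $B$, then $\operatorname{eco}B\subset A\cap Y$. Hence $x\in A$.

Conversely, let $\kappa$ have the stated property. We show that the regular cardinal $\lambda:=(2^\kappa)^+$ is charge compact. It suffices to extend a $\lambda$-complete filter $\mathcal F$ on a set $I$. A closed subspace $Y\subset\ell_\infty(I)$ of density less than $\kappa$ has at most $2^\kappa$ elements. Therefore

$$F:=\{i\in I\mid\varphi(i)>0\text{ for all }\varphi\in C_{\mathcal F}\cap Y\}\in\mathcal F,$$

and $C_{\mathcal F}\cap Y=\{\varphi\in Y\mid\varphi(i)>0\text{ for all }i\in F\}$ is e-convex. It follows that the convex set $C_{\mathcal F}$ is e-convex, so $0\notin\operatorname{eco}C_{\mathcal F}$. We conclude as in the proof of Theorem 3.2. □

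**Remark 3.4.** Metrizability cannot be omitted from Theorem 3.2. Consider the finitely supported functions on $\kappa$, with the weak topology induced by the functions whose support has cardinality less than $\kappa$. By (2), the origin lies in the e-convex hull of the unit vectors, but not in the e-convex hull of fewer than $\kappa$ of them.

## 4. The closedness-type condition on small subspaces

The classical half of (C5) is decided by separable subspaces. We include the standard argument.

**Proposition 4.1.** *Let $\Theta$ be metrizable and let $\Phi$ be an e-convex perturbation function. If $\Phi_{\Theta_0}$ satisfies* (E1) *for every separable closed subspace $\Theta_0$, then $\Phi$ satisfies* (E1).

**Proof.** Fix $(x^*,\beta)$ as in (E1), and consider the convex function $h$ in (4). Suppose that for every $n$ there is $u_n$ with $h(u_n)<-n\rho_n(u_n)$. Then $h$ has no continuous linear minorant on the closed linear span of the $u_n$, contrary to the hypothesis.

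Hence $h\ge-n\rho_n$ for some $n$. The sandwich theorem gives a continuous affine function $a$ with $-n\rho_n\le a\le h$. Since $a(0)\geq0$, the linear part of $a$ minorizes $h$. □

This proof treats each pair $(x^*,\beta)$ separately. When the optimal value $v(GP)$ is finite, strong duality is the conclusion of (E1) for the pair $(0,-v(GP))$; see [7, Section 4]. So strong duality is also decided by separable subspaces.

To study (E2), we use perturbations of a one-dimensional problem in which only one strict inequality has to be extended. Let $\Theta$ be a Banach space, and suppose we are given:

- a continuous sublinear function $g:\Theta\to\mathbb R$;
- a nonempty closed convex set $\Delta\subset\Theta$ whose distance function $d$ satisfies $d(0)=1$;
- an e-convex neighbourhood $U$ of $0$ in $\Theta$.

For $(x,u)\in\mathbb R\times\Theta$, define

$$\Phi(x,u):=\delta_U(u)+\begin{cases}\dfrac{d(u)^2}{x-g(u)}&\text{if }x>g(u),\\[2mm]0&\text{if }x=g(u)\text{ and }u\in\Delta,\\+\infty&\text{otherwise.}\end{cases}\tag{6}$$

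The associated problem $(GP)$ is always that of minimizing $1/x$ on $]0,+\infty[$.

**Lemma 4.2.** *The function* (6) *is an e-convex perturbation function with $\Pr_\Theta(\operatorname{dom}\Phi)=U$, and it is lsc if $U=\Theta$. For a closed subspace $\Theta_0$, the restriction $\Phi_{\Theta_0}$ satisfies* (C5) *if and only if there is $v^*\in\Theta_0^*$ such that*

$$v^*\le g\ \text{ on }\Theta_0,\qquad v^*<g\ \text{ on }\Delta\cap U\cap\Theta_0.\tag{7}$$

**Proof.** The second summand in (6) equals

$$\sup_{r\ge0}\{2r\,d(u)+r^2(g(u)-x)\},$$

so it is lsc and convex. Adding $\delta_U(u)$ intersects its epigraph with the e-convex set $\mathbb R\times U\times\mathbb R$. This proves the first assertion.

Each restriction $\Phi_{\Theta_0}$ satisfies (C4), and hence (E1). The pairs to be considered in (E2) are $(y^*,\alpha)=(-s,\alpha)$, where $s,\alpha\ge0$ are not both zero. For the pair $(-1,0)$, the requirement is that $\langle u,v^*\rangle<x$ on $\operatorname{dom}\Phi_{\Theta_0}$. This is (7), because $U$ is absorbing and $g$ is positively homogeneous. If $v^*$ satisfies (7), then $sv^*$ works for the pair $(-s,\alpha)$. □

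**Theorem 4.3.** *For an uncountable cardinal $\kappa$, the following statements are equivalent.*

(i) *$\kappa$ is charge compact.*

(ii) *$(\mathrm{C5})_\kappa$ implies* (C5) *for every e-convex perturbation function with $\Theta$ metrizable.*

(iii) *$(\mathrm{C5})_\kappa$ implies* (C5) *for every set $\Gamma$ and every lsc convex perturbation function $\Phi$ on $\mathbb R\times\ell_1(\Gamma)$ such that $\operatorname{dom}\Phi$ projects onto $\ell_1(\Gamma)$ and $(GP)$ is the problem of minimizing $1/x$ on $]0,+\infty[$.*

**Proof.** (i) ⇒ (ii). Assume $(\mathrm{C5})_\kappa$. Property (E1) holds by Proposition 4.1. Given $(y^*,\alpha)$ as in (E2), consider the system

$$\{\langle u,v^*\rangle<\alpha-\langle x,y^*\rangle,\ (x,u)\in\operatorname{dom}\Phi\}.$$

The vectors $u$ appearing in a subsystem with fewer than $\kappa$ inequalities lie in a closed subspace $\Theta_0$ of density less than $\kappa$. Property (E2) for $\Phi_{\Theta_0}$ and the Hahn–Banach theorem give a solution of that subsystem in $\Theta^*$. By Lemma 3.1, the whole system has a solution.

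(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Let $\mathcal F$ be a $\kappa$-centered filter on $I$. Let $\Gamma$ be the set of all functions $\gamma:I\to\,]0,1]$, and put $\Theta:=\ell_1(\Gamma)$. Consider the bounded linear operator

$$Q:\Theta\to\ell_\infty(I),\qquad Qu:=\sum_{\gamma\in\Gamma}u_\gamma\,\gamma.$$

It is surjective, since every $\varphi$ with $\|\varphi\|<\frac12$ is the difference of the two members $\varphi+\frac12\mathbf 1$ and $\frac12\mathbf 1$ of $\Gamma$. The function

$$L(\varphi):=\inf_{F\in\mathcal F}\ \sup_{i\in F}\varphi(i)$$

is sublinear and continuous on $\ell_\infty(I)$. Let $\Phi$ be given by (6) with

$$g(u):=\max\{0,L(-Qu)\},\qquad\Delta:=\Big\{u\ge0\ \Big|\ \sum_\gamma u_\gamma=1\Big\},\qquad U:=\Theta.$$

It is of the kind described in (iii). For $u\in\Delta$, the function $Qu$ is positive at every point of $I$, and so $g(u)=0$.

We check $(\mathrm{C5})_\kappa$. Let $\Theta_0$ be a closed subspace with a dense subset $D$ of cardinality less than $\kappa$. The sets

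$$\{i\in I\mid-(Qu)(i)<g(u)+1/n\},\qquad u\in D,\ n\in\mathbb N,$$

belong to $\mathcal F$, and there are fewer than $\kappa$ of them. Let $i_0$ be a common point, and put $\langle u,v^*\rangle:=-(Qu)(i_0)$. Then $v^*\le g$ on $D$, and by continuity on $\Theta_0$. Also $v^*<0=g$ on $\Delta$. Thus (7) holds.

By (iii) and Lemma 4.2, there is now $w^*\in\Theta^*$ with $w^*\le g$ on $\Theta$ and $w^*<0$ on $\Delta$. Since $g$ vanishes on the subspace $\ker Q$, so does $w^*$. Hence $w^*=-\mu\circ Q$ for a linear functional $\mu$ on $\ell_\infty(I)$, and

$$\mu(\varphi)\le\max\{0,L(\varphi)\}\qquad\text{for all }\varphi\in\ell_\infty(I).$$

In particular, $\mu(\varphi)\le0$ whenever $\varphi\le0$ on a member of $\mathcal F$. It follows that $\mu$ is a positive functional and that $\mu(\mathbf 1_{I\setminus F})=0$ for all $F\in\mathcal F$. Finally, the unit vectors $e_\gamma$ belong to $\Delta$, so $\mu(\gamma)=-\langle e_\gamma,w^*\rangle>0$ for every $\gamma\in\Gamma$. Therefore $\mu/\mu(\mathbf 1)$ is a strict charge extending $\mathcal F$. □

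**Corollary 4.4.** *Consider the statement: there is an uncountable cardinal $\kappa$ such that $(\mathrm{C5})_\kappa$ implies* (C5) *for every e-convex perturbation function on a product of Banach spaces.*

(i) *It is true if a strongly compact cardinal exists.*

(ii) *It implies that there is an inner model with a measurable cardinal. In particular, it is false under the axiom of constructibility.*

(iii) *If there is no weakly inaccessible cardinal $\le2^{\aleph_0}$, for instance under the continuum hypothesis, it is equivalent to the existence of an $\omega_1$-strongly compact cardinal.*

*Any such $\kappa$ is at least as large as the first weakly inaccessible cardinal.*

**Proof.** Combine Theorem 4.3 with Proposition 2.6. For (ii), recall Scott's theorem that the constructible universe has no measurable cardinal [12, Chapter 17]. For (iii), note that the successor of an $\omega_1$-strongly compact cardinal is regular and $\omega_1$-strongly compact. □

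## 5. Separable subspaces in the reflexive case

A Banach space has Corson's *property* (C) [4] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Separable spaces and reflexive spaces have this property, since they are weakly Lindelöf. The next proof uses an exhaustion argument of the kind found in [14] and [13].

**Theorem 5.1.** *Let $X$ and $\Theta$ be Banach spaces such that $X\times\Theta$ has property* (C), *and let $\Phi$ be a proper lsc convex function with $\Phi(\cdot,0)$ proper. Then $(\mathrm{C5})_{\aleph_1}$ implies* (C5).

**Proof.** By Proposition 4.1, only (E2) has to be proved. Fix $(y^*,\alpha)$ as in (E2), put $D:=\operatorname{dom}\Phi$, and define

$$T(x,u):=(u,\alpha-\langle x,y^*\rangle)\in\Theta\times\mathbb R.$$

Let $K$ be the closure of the cone generated by the convex set $T(D)$.

We claim that $-Tz\notin K$ for every $z\in D$. Otherwise $Tz+\lambda_kTz_k\to0$ for some $\lambda_k\ge0$ and $z_k\in D$. Let $\Theta_0$ be a separable closed subspace containing the second components of $z$ and of all $z_k$. Take $v^*\in\Theta_0^*$ as given by (E2) for $\Phi_{\Theta_0}$. The continuous functional $(u,b)\mapsto b-\langle u,v^*\rangle$ is positive at $Tz$ and at every $Tz_k$, which is a contradiction.

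Hence, for every $z\in D$, there is a functional $\ell_z$ of norm one with $\ell_z\ge0$ on $K$ and $\ell_z(Tz)>0$. For each $n\in\mathbb N$, the closed convex sets

$$\{w\in X\times\Theta\mid\Phi(w)\le n,\ \ell_z(Tw)=0\},\qquad z\in D,$$

have empty intersection. By property (C), countably many of them already have empty intersection. List as $\ell_1,\ell_2,\dots$ the functionals selected in this way for all $n$. Then $\ell:=\sum_k2^{-k}\ell_k$ is positive at every point of $T(D)$.

Write $\ell(u,b)=\tau b-\langle u,w^*\rangle$. Evaluating at $T(x_0,0)$ with $(x_0,0)\in D$ gives $\tau>0$. Then $w^*/\tau$ is the functional required in (E2). □

Lower semicontinuity cannot be weakened to e-convexity, even when $X=\mathbb R$, the space $\Theta$ is a Hilbert space and (C4) holds.

**Example 5.2.** Let $\Theta:=\mathbb R\times\ell_2(\omega_1)\times\ell_2(\omega_1)$, with its Hilbert norm and with elements $u=(t,r,z)$. For each $\xi<\omega_1$, choose a unit vector $a^\xi\in\ell_2(\omega_1)$ whose coordinates are positive on $[0,\xi]$ and zero elsewhere. Let $\Phi$ be given by (6) with

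$$g(u):=\sup_{\eta<\omega_1}(-z_\eta),\qquad\Delta:=\{u\mid t=1\},$$
$$U:=\{u\mid t-r_\xi-\langle z,a^\xi\rangle<1\text{ for all }\xi<\omega_1\}.$$

The set $U$ is e-convex and contains the open ball of radius $\frac13$ about the origin. Vectors in $\ell_2(\omega_1)$ have countable support. Hence $g\ge0$, and $z\ne0$ for every $u\in\Delta\cap U$.

Let $\Theta_0$ be a separable closed subspace. There is $\xi<\omega_1$ such that $z$ is supported in $[0,\xi]$ for all $u\in\Theta_0$. Choose numbers $c_\eta>0$, for $\eta\le\xi$, with sum $\frac12$, and put $\langle u,v^*\rangle:=-\sum_{\eta\le\xi}c_\eta z_\eta$. Then $v^*\le g/2\le g$. If $u\in\Theta_0$ and $\langle u,v^*\rangle=g(u)$, then both sides are zero, which forces $z=0$. So (7) holds, and $\Phi$ satisfies $(\mathrm{C5})_{\aleph_1}$.

Now let $v^*\in\Theta^*$ satisfy $v^*\le g$ on all of $\Theta$. Then $v^*$ vanishes on the subspace $\{z=0\}$. The numbers $b_\eta:=-\langle(0,0,e_\eta),v^*\rangle$ are nonnegative, and their finite sums are at most $1$. Hence $b_\eta=0$ for some $\eta$. The point $u:=(1,a^\eta,e_\eta)$ belongs to $\Delta\cap U$, because $a^\eta_\xi+a^\xi_\eta>0$ for every $\xi$. But $\langle u,v^*\rangle=0=g(u)$. By Lemma 4.2, (C5) fails.

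## 6. An application to Fenchel duality

Let $f$ be a proper e-convex function on $X$, and let $A\subset X$ be an e-convex set meeting $\operatorname{dom}f$. The problem

$$(P)\qquad\operatorname{Inf}\ f(x)\quad\text{s.t. }x\in A$$

has the perturbation function $\Psi(x,u):=f(x+u)+\delta_A(x)$ on $X\times X$. By [7, Prop. 6.1], $\Psi$ is proper and e-convex, and its domain projects onto $\operatorname{dom}f-A$ in the second variable. Conditions (C4), (C5) and $(\mathrm{C5})_\kappa$ for $\Psi$ are denoted by $(\mathrm{C4}_F)$, $(\mathrm{C5}_F)$ and $(\mathrm{C5}_F)_\kappa$.

**Lemma 6.1.** *Let $\Theta$ be a Banach space, and let $\Phi$ be an e-convex perturbation function on $\mathbb R\times\Theta$ such that $\Pr_\Theta(\operatorname{dom}\Phi)$ is a neighbourhood of $0$. Put $X:=\mathbb R\times\Theta$, $f:=\Phi$ and $A:=\mathbb R\times\{0\}$. Then $(\mathrm{C4}_F)$ holds. Moreover, $(\mathrm{C5}_F)$ and $(\mathrm{C5}_F)_\kappa$ are equivalent, respectively, to* (C5) *and $(\mathrm{C5})_\kappa$ for $\Phi$.*

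**Proof.** The set $\operatorname{dom}f-A=\mathbb R\times\Pr_\Theta(\operatorname{dom}\Phi)$ is a neighbourhood of $0$. Hence $\Phi$, $\Psi$ and all their restrictions satisfy (C4) and (E1).

Let $\Theta_0\subset\Theta$ be a closed subspace. Property (E2) for $\Psi_{\mathbb R\times\Theta_0}$ says the following: if $\eta x<\alpha$ on $\operatorname{dom}\Phi(\cdot,0)$, then there is $(\sigma,v^*)\in\mathbb R\times\Theta_0^*$ such that

$$\eta x+\sigma s+\langle u,v^*\rangle<\alpha\qquad\text{whenever }(x+s,u)\in\operatorname{dom}\Phi_{\Theta_0}.$$

Replacing $(x,s)$ by $(x+t,s-t)$, with $t\in\mathbb R$ arbitrary, shows that necessarily $\sigma=\eta$. The property is therefore (E2) for $\Phi_{\Theta_0}$.

Finally, every closed subspace of $X$ of density less than $\kappa$ lies in some $\mathbb R\times\Theta_0$ with $\Theta_0$ of density less than $\kappa$. □

**Theorem 6.2.** *For an uncountable cardinal $\kappa$, the following statements are equivalent.*

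(i) *$\kappa$ is charge compact.*

(ii) *$(\mathrm{C5}_F)_\kappa$ implies $(\mathrm{C5}_F)$ for every problem $(P)$ in a metrizable space.*

(iii) *$(\mathrm{C5}_F)_\kappa$ implies $(\mathrm{C5}_F)$ whenever $X$ is a Banach space, $f$ is lsc, $A$ is a line and $\operatorname{dom}f-A=X$.*

**Proof.** The implication (i) ⇒ (ii) is a case of Theorem 4.3, and (ii) ⇒ (iii) is trivial. By Lemma 6.1, (iii) implies statement (iii) of Theorem 4.3, and hence (i). □

Similarly, Theorem 5.1 shows that separable subspaces decide $(\mathrm{C5}_F)$ when $X$ is a reflexive Banach space, $f$ is lsc and $A$ is closed. By Example 5.2 and Lemma 6.1, they do not decide it for e-convex $f$ on a Hilbert space of density $\aleph_1$.

**Remark 6.3.** The argument in [7, Example 6.7], intended to show that $(\mathrm{C4}_F)$ does not imply $(\mathrm{C5}_F)$, overlooks the value $v^*=-1$, which solves the strict system considered there. The assertion itself is true. Take $\Theta=U=\mathbb R$, $g=0$ and $\Delta=\{1\}$ in (6). Then (7) has no solution for $\Theta_0=\Theta$, and Lemma 6.1 gives a counterexample in $\mathbb R^2$.

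We finish with a single problem for which the validity of $(\mathrm{C5}_F)$ depends on the axioms.

**Proposition 6.4.** *Let $I:=[0,1]$ and $X:=\ell_\infty(I)$. Let $A$ be the set of functions that are positive at every point, and let $f:=\delta_B$, where $B$ is the closed subspace of functions that are constant outside a countable set. Then $(\mathrm{C4}_F)$ holds. Condition $(\mathrm{C5}_F)$ holds if and only if there is a strict charge on $I$ vanishing on all countable sets.*

**Proof.** The set $A$ is e-convex and $B-A=X$. Hence $(\mathrm{C4}_F)$ and (E1) hold. We have $\operatorname{dom}\Psi=\{(a,b-a)\mid a\in A,\ b\in B\}$, so the functional $v^*$ in (E2) must vanish on $B$. Writing $\ell:=-y^*|_B$, property (E2) says that every $\ell\in B^*$ with $\ell>-\alpha$ on $A\cap B$ has a continuous linear extension satisfying the same inequality on $A$.

Since $A\cap B$ is invariant under positive scalings, such an $\ell$ is a positive functional, and $\alpha\ge0$. If $\alpha>0$, any norm-preserving extension works, because it is positive. Thus $(\mathrm{C5}_F)$ means that every $\ell\in B^*$ with $\ell>0$ on $A\cap B$ has an extension $\tilde\ell\in X^*$ with $\tilde\ell>0$ on $A$.

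Let $k(b)$ be the value taken by $b\in B$ outside a countable set. Then $k>0$ on $A\cap B$, and an extension of $k$ as above is a strict charge vanishing on countable sets. This proves necessity.

Conversely, let $\mu$ be such a charge, and let $\ell\in B^*$ satisfy $\ell>0$ on $A\cap B$. Choose a countable set $N$ maximizing $\ell(\mathbf 1_N)$, and put $m:=\ell(\mathbf 1_{I\setminus N})$. By positivity, $\ell$ vanishes on all functions supported in a countable set disjoint from $N$. Hence $\ell(b)=\ell(b\mathbf 1_N)+m\,k(b)$ for $b\in B$, and

$$\tilde\ell(x):=\ell(x\mathbf 1_N)+m\int x\,d\mu$$

extends $\ell$. Let $x\in A$. If $m>0$, then $\tilde\ell(x)>0$ because $\mu$ is strict. If $m=0$, then $\tilde\ell(x)=\ell(x\mathbf 1_N+\mathbf 1_{I\setminus N})>0$. □

By Lemma 2.4 and Theorem 2.5(i), condition $(\mathrm{C5}_F)$ fails for this problem under the continuum hypothesis. It holds if Lebesgue measure has a countably additive extension to all subsets of $[0,1]$. Solovay [19] proved that the latter is consistent with ZFC if a measurable cardinal is. Under that consistency assumption, $(\mathrm{C5}_F)$ for this problem is independent of ZFC.

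## References

[1] J. Bagaria, M. Magidor: Group radicals and strongly compact cardinals, Trans. Amer. Math. Soc. 366 (2014) 1857–1877.

[2] J. Bagaria, M. Magidor: On $\omega_1$-strongly compact cardinals, J. Symb. Log. 79 (2014) 266–278.

[3] R. I. Boţ: Conjugate Duality in Convex Optimization, Springer, Berlin (2010).

[4] H. H. Corson: The weak topology of a Banach space, Trans. Amer. Math. Soc. 101 (1961) 1–15.

[5] M. Cúth, M. Fabian: Separable reduction of Fréchet subdifferentiability in Asplund spaces, arXiv:1505.07604.

[6] A. Daniilidis, J. E. Martínez-Legaz: Characterizations of evenly convex sets and evenly quasiconvex functions, J. Math. Anal. Appl. 273 (2002) 58–66.

[7] M. D. Fajardo: Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality, J. Convex Analysis 22 (2015) 711–731.

[8] M. D. Fajardo, M. A. Goberna, M. M. L. Rodríguez, J. Vicente-Pérez: Even Convexity and Optimization, Springer, Cham (2020).

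[9] M. D. Fajardo, S.-M. Grad, J. Vidal: New duality results for evenly convex optimization problems, arXiv:1904.10478.

[10] I. Farah, B. Veličković: Von Neumann's problem and large cardinals, Bull. London Math. Soc. 38 (2006) 907–912.

[11] W. Fenchel: A remark on convex sets and polarity, Comm. Sém. Math. Univ. Lund, Tome Suppl. (1952) 82–89.

[12] T. Jech: Set Theory, 3rd ed., Springer, Berlin (2003).

[13] E. Jouini, C. Napp, W. Schachermayer: Arbitrage and state price deflators in a general intertemporal framework, J. Math. Econom. 41 (2005) 722–734.

[14] V. Klee: Separation properties of convex cones, Proc. Amer. Math. Soc. 6 (1955) 313–318.

[15] V. Klee, E. Maluta, C. Zanco: Basic properties of evenly convex sets, J. Convex Analysis 14 (2007) 137–148.

[16] M. Magidor, G. Plebanek: On Boolean algebras with strictly positive measures, preprint (2018).

[17] J. E. Martínez-Legaz, J. Vicente-Pérez: The e-support function of an e-convex set and conjugacy for e-convex functions, J. Math. Anal. Appl. 376 (2011) 602–612.

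[18] M. M. L. Rodríguez, J. Vicente-Pérez: On evenly convex functions, J. Convex Analysis 18 (2011) 721–736.

[19] R. M. Solovay: Real-valued measurable cardinals, in: Axiomatic Set Theory, Proc. Sympos. Pure Math. 13, Part I, Amer. Math. Soc., Providence (1971) 397–428.

[20] S. Ulam: Zur Masstheorie in der allgemeinen Mengenlehre, Fund. Math. 16 (1930) 140–150.
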